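\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\E}{\mathscr{E}}
\newcommand{\J}{\mathscr{J}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\loss}{\mathrm{loss}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Sharp rates in sparse long-time control of neural ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

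\begin{abstract}
We study the training of neural ODEs with an $\ell^1$ control penalty and an empirical risk integrated over $[0,T]$. For dynamics homogeneous in the control, Esteve-Yag\"ue and Geshkovski showed that optimal controls switch off at a stopping time, after which the risk is $O(1/T)$ if the data can be interpolated. We prove that this risk is in fact an integrable function of $T$ and is $o(1/T)$, and that no integrable rate is valid for all activations. The least squares risk is always at least $c/T^2$, which rules out exponential and exact turnpikes. It is of order exactly $1/T^2$ for a dense set of labels, and for all interpolable data in several standard architectures. These include two-layer blocks of any width, to which we extend the sparsity theorem. We also obtain an exact turnpike for the $\ell^1$ loss and sharp rates for the cross-entropy. Finally, we show that minimizers may fail to exist; our estimates do not require them.
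\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

{\small\textbf{Keywords.} Neural ODEs; Optimal control; Temporal sparsity; Turnpike property; Sharp rates.}

{\small\textbf{AMS Subject Classification.} 49J15; 49K15; 93B05; 68T07.}

\section{Introduction}

\subsection{Motivation}
An $\ell^1$ penalty can choose the depth of a residual network. If the training error is charged at every layer, then in the continuous-time model the optimal parameters are active on an initial block of layers and zero on the rest \cite{EG}. To use this mechanism, one needs to know how long the active block is and how well it fits the data. So far only upper bounds have been available. Our purpose is to find the true orders of magnitude.

\subsection{Supervised learning as optimal control}
Let $\{x^{(i)},y^{(i)}\}_{i\in[n]}$ be a dataset with pairwise distinct inputs $x^{(i)}\in\R^d$, where $[n]:=\{1,\dots,n\}$. A neural ODE \cite{E,Chen} moves all the inputs with one control $u$:
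\begin{equation}\label{eq:node}
\dot\x_i(t)=f(\x_i(t),u(t)),\qquad \x_i(0)=x^{(i)}.
\end{equation}
For a Lipschitz activation $\sigma:\R\to\R$ acting on each component, three common choices are
\begin{align}
f(x,u)&=w\sigma(x)+b, & u&=(w,b),\label{eq:in}\\
f(x,u)&=\sigma(wx+b), & u&=(w,b),\label{eq:out}\\
f(x,u)&=w^2\sigma(w^1x+b), & u&=(w^2,w^1,b).\label{eq:two}
\end{align}
The two-layer block \eqref{eq:two} may have any number $d_{\rm hid}\ge1$ of hidden units. Predictions are read through a fixed affine map $P:\R^d\to\R^m$, whose linear part we call $A$. The empirical risk is
\[
\E(\x):=\frac1n\sum_{i=1}^n\loss\big(P\x_i,y^{(i)}\big).
\]
Our main examples are $\loss(z,y)=\|z-y\|_p^p$ with $y\in\R^m$, and the cross-entropy
\begin{equation}\label{eq:ce}
\loss(z,y)=\log\Big(1+\sum_{j\ne y}\exp(z_j-z_y)\Big),\qquad y\in[m],\quad m\ge2.
\end{equation}
Given $M>0$, training consists in minimizing
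\begin{equation}\label{eq:J}
\J_T(u):=\int_0^T\Big(\E(\x(t))+\|u(t)\|_1\Big)\diff t\quad\text{subject to }\|u(t)\|_1\le M\text{ a.e.}
\end{equation}

\subsection{The role of $T$}
The horizon $T$ stands for the available depth. Esteve-Yag\"ue and Geshkovski \cite[Theorem 2.1]{EG} treat dynamics that are positively $1$-homogeneous in $u$. They prove that a minimizer has norm $M$ up to some time $T^*$ and vanishes afterwards. If some control interpolates the data, they show that $T^*$ is bounded and that the risk after $T^*$ is $O(1/T)$. If the risk can only be made to decay like a function $h(t)$, they obtain $T^*=O(h^{-1}(1/T))$ and the risk bound $O(h^{-1}(1/T)/T)$.

Their paper leaves four questions open. Can the rate $1/T$ be sharpened, perhaps to the exponential rate known for quadratic penalties? Is the risk exactly zero after $T^*$? Does the theorem hold for two-layer blocks, which are not $1$-homogeneous? Do minimizers exist for \eqref{eq:out}?

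\subsection{Our contributions}
We answer these four questions. Write $E_T$ for the risk at the stopping time.
\begin{itemize}
\item Temporal sparsity only requires homogeneity in one group of parameters. It therefore holds for \eqref{eq:two}, with any Lipschitz activation.
\item Under interpolation the rate $1/T$ is never attained, because $E_T$ is nonincreasing and $\int_0^\infty E_T\diff T<\infty$. No fixed integrable rate can replace this statement, even for \eqref{eq:in} with least squares and two samples.
\item For least squares one always has $E_T\ge c/T^2$. The matching bound $E_T\le C/T^2$ holds for a dense set of labels in every architecture, and for all interpolable labels in three explicit cases. One of them is \eqref{eq:two} with ReLU or $\tanh$, for any width and any number of samples. In the same situations the $\ell^1$ risk is exactly zero for large $T$.
\item For the cross-entropy and \eqref{eq:two}, the stopping time is of order $\log T$ for $\tanh$ and $\log\log T$ for ReLU. The risk is of order $1/T$ in the first case and $O(1/(T\log T))$ in the second, and the latter bound cannot be improved.
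\item For \eqref{eq:out} with ReLU and least squares, minimizers need not exist.
\end{itemize}

\subsection{Outline}
\textbf{Section \ref{sec:main}} contains the assumptions, the main result (Theorem \ref{thm:main}), its reading as a turnpike property, and a comparison with earlier work. All proofs are in \textbf{Section \ref{sec:proofs}}. \textbf{Section \ref{sec:end}} lists what remains open.

\section{Main result}\label{sec:main}

\subsection{Setup}
We collect the states in $\x=(\x_1,\dots,\x_n)\in\R^{dn}$ and write \eqref{eq:node} as
\begin{equation}\label{eq:sys}
\dot\x=\f(\x,u),\qquad \x(0)=\x^0.
\end{equation}
Likewise $P\x:=(P\x_i)_i$, and $\mathbf y:=(y^{(i)})_i$ is the vector of labels. The Euclidean norm is $|\cdot|$, and $a^\pm:=\max\{\pm a,0\}$. A control is \emph{admissible} if it is measurable with values in $U:=\{u\in\R^{d_u}:\|u\|_1\le M\}$. Two assumptions are in force throughout.

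\begin{assumption}[Partially homogeneous dynamics]\label{as:f}
The map $\f$ is continuous, and for some $\Lambda>0$,
\[
|\f(\x,u)|\le\Lambda\|u\|_1(1+|\x|),\qquad |\f(\x,u)-\f(\tilde\x,u)|\le\Lambda\|u\|_1|\x-\tilde\x|
\]
for all $u\in U$ and all $\x,\tilde\x$. The coordinates of $u$ split as $u=(u',u'')$, with $u''$ possibly absent, so that
\[
\f(\x,(\lambda u',u''))=\lambda\,\f(\x,(u',u''))\qquad\text{for all }\lambda>0.
\]
\end{assumption}

With $u'=u$, this covers the systems of \cite{EG}: the model \eqref{eq:in}, the model \eqref{eq:out} with positively homogeneous $\sigma$, and driftless control-affine systems with Lipschitz fields. With $u'=w^2$, it covers \eqref{eq:two}.

\begin{assumption}[The loss function]
Each $\loss(\cdot,y)$ is nonnegative and locally Lipschitz, and $\E(\x^0)>0$.
\end{assumption}

The last condition excludes the trivial case in which $u\equiv0$ has zero cost. We set
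\[
V(T):=\inf_{u\text{ admissible}}\J_T(u),\qquad V_\infty:=\sup_{T>0}V(T).
\]
Since the infimum need not be attained (Proposition \ref{prop:none}), we use the following notion.

\begin{definition}[Optimal stops]
A pair $(T^*,\x^*)\in[0,T]\times\R^{dn}$ is an \emph{optimal stop} for the horizon $T$ if there are admissible controls $u_k$, with trajectories $\x^k$, such that
\[
\J_T(u_k)\to V(T),\qquad \frac1M\int_0^T\|u_k\|_1\diff t\to T^*,\qquad \x^k(T)\to\x^*.
\]
Its \emph{risk} is $E_T:=\E(\x^*)$.
\end{definition}

Optimal stops exist by compactness. Every minimizer defines one through the constant sequence, so all the estimates below apply to minimizers.

\subsection{Main result}

\begin{definition}[Interpolation]
System \eqref{eq:sys} \emph{interpolates} the data if an admissible control reaches a zero of $\E$ in finite time. It \emph{approximately interpolates} the data if admissible controls reach states where $\E$ is arbitrarily small.
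\end{definition}

Switching the control off freezes the state. Hence the first property gives $V_\infty<\infty$, and the second gives $V(T)=o(T)$. After a rescaling of time, the two hypotheses of \cite[Definition 2.1]{EG} imply these two properties, respectively.

A \emph{rectifier} is a function $\sigma(s)=\max\{\kappa s,s\}$ with $\kappa\in[0,1)$. We single out three cases.
\begin{enumerate}
\item[(R1)] The model is \eqref{eq:two}, $P$ is surjective, and $\sigma$ is either a rectifier, or real-analytic and not affine.
\item[(R2)] The model is \eqref{eq:out}, $\sigma$ is a rectifier, and $A([0,\infty)^d)=\R^m$.
\item[(R3)] The model is \eqref{eq:in}, $P$ is surjective, and $\sigma(x^{(1)}),\dots,\sigma(x^{(n)})$ are affinely independent.
\end{enumerate}
Cases (R1) and (R2) place no restriction on the inputs or on $n$. For $m=1$, the condition in (R2) says that $A$ has entries of both signs. Case (R3) requires $n\le d+1$.

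When the loss is $C^1$, we also need the best decrease of the risk per unit of control,
\[
H(\x):=\sup_{u\in U\setminus\{0\}}\frac{\big(-\nabla\E(\x)\cdot\f(\x,u)\big)^+}{\|u\|_1}.
\]
We write $a_T\lesssim b_T$ if $a_T\le Cb_T$ for all large $T$, and $a_T\asymp b_T$ if also $b_T\lesssim a_T$. Constants may depend on the model, the loss, the data and $M$, but not on $T$ or on the optimal stop.

\begin{theorem}\label{thm:main}
For each $T>0$, let $(T^*,\x^*)$ be any optimal stop. Then $T\mapsto E_T$ is nonincreasing, and
\begin{equation}\label{eq:V}
MT^*+TE_T\le V(T)=\int_0^TE_t\diff t.
\end{equation}
If the stop comes from a minimizer $u_T$, with trajectory $\x_T$, then
\begin{equation}\label{eq:sparse}
\|u_T(t)\|_1=M\,1_{(0,T^*)}(t)\ \text{ a.e.},\qquad E_T=\min_{t\in[0,T]}\E(\x_T(t)).
\end{equation}
If the loss is $C^1$, then $E_T>0$, and
\begin{equation}\label{eq:law}
(T-T^*)\,H(\x^*)=1\qquad\text{whenever }T^*>0.
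\end{equation}
The following rates hold.
\begin{enumerate}
\item[(i)] If $V_\infty<\infty$, in particular under interpolation, then $T^*\le V_\infty/M$,
\[
\int_0^\infty E_T\diff T<\infty,\qquad\text{and}\qquad E_T=o(1/T).
\]

\item[(ii)] Let $V_\infty<\infty$ and $\loss(z,y)=\|z-y\|_p^p$, with $1\le p<\infty$.
\begin{enumerate}
\item[(a)] If $p>1$, then $E_T\gtrsim T^{-p/(p-1)}$.
\item[(b)] In each of the cases \textup{(R1)}, \textup{(R2)}, \textup{(R3)},
\begin{equation}\label{eq:sharp}
E_T\asymp T^{-\frac p{p-1}}\ \text{ if }p>1,\qquad E_T=0\text{ for all large }T\ \text{ if }p=1.
\end{equation}
\item[(c)] For any dynamics, inputs and $P$, \eqref{eq:sharp} holds for a dense subset of the label vectors for which $V_\infty<\infty$ and $\E(\x^0)>0$.
\item[(d)] For \eqref{eq:in} with $\sigma=\tanh$ and $P$ surjective, $E_T\lesssim T^{-1-\delta}$, where $\delta>0$ depends only on $p$ and the inputs.
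\end{enumerate}

\item[(iii)] Let the loss be \eqref{eq:ce}. Assume approximate interpolation, and either \textup{(R1)} or \textup{(R2)}.
\begin{enumerate}
\item[(a)] If $\sigma$ is bounded and increasing, then $T^*\asymp\log T$ and $E_T\asymp1/T$.
\item[(b)] If $\sigma$ is a rectifier, then
\[
T^*\asymp\log\log T,\qquad E_T\lesssim\frac1{T\log T},\qquad\int_0^TE_t\diff t\asymp\log\log T.
\]
In particular, $E_T$ is not $o(1/(T\log T))$.
\end{enumerate}
\end{enumerate}
\end{theorem}

The next result shows that (i) is optimal in the setting of \cite{EG}, and that (ii)(c) does not extend to all labels.

\begin{theorem}\label{thm:slow}
Let $\varrho:[1,\infty)\to(0,\infty)$ be integrable. There are a Lipschitz activation and a least squares problem for \eqref{eq:in}, with $d=n=2$ and $m=M=1$, such that the data are interpolated and
\[
\limsup_{T\to\infty}E_T/\varrho(T)=\infty.
\]
\end{theorem}

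\textit{Sketch of the proof.}
Running a trajectory at the highest permitted speed and freezing it at its best point lowers the cost by an explicit amount. This gives \eqref{eq:sparse}. Using one control for several horizons shows that $E_T$ is a supergradient of $V$, which gives \eqref{eq:V} and (i). Identity \eqref{eq:law} expresses that it pays neither to stop earlier nor to continue, and it yields the pointwise lower bounds on the risk.

For the upper bounds in (ii), we compare the price $(T-T^*)E_T$ of keeping the residual with the price of removing it. We correct the residual at the end of the trajectory in cases (R1) and (R2), and at its start in (R3) and (d). Part (c) uses a variational principle in the labels, and (iii) uses a field that increases all margins at once. In Theorem \ref{thm:slow}, the activation offers a sequence of shortcuts, each of which leaves a tiny error that is expensive to undo.

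\subsection{Turnpike property}
For least squares, \eqref{eq:sparse} and (ii)(a) give $\E(\x_T(t))\ge c/T^2$ at \emph{every} $t\in[0,T]$. Taking $t=T/2$ shows that no estimate
\[
\E(\x_T(t))\le C\big(\exp(-\mu t)+\exp(-\mu(T-t))\big),\qquad\mu>0,
\]
can hold uniformly in $T$. Moreover, with a $C^1$ loss the risk never reaches zero. Thus the exponential and exact turnpikes discussed in \cite[Section 4.2]{EG} both fail for least squares, whereas the exact turnpike holds for $p=1$ in the situations (ii)(b) and (ii)(c). For classical tracking problems, we obtain the following refinement of \cite[Corollary 2.1]{EG}.

\begin{cor}[Turnpike property]\label{cor}
Let $\f(\x,u)=\sum_ju_jf_j(\x)$, where the fields $f_j$ are smooth and globally Lipschitz, and their Lie brackets of length at most $r$ span the state space at $\x^0$. Let $\E(\x)=\|\x-\bar\x\|_p^p$, where $\bar\x\ne\x^0$ is reachable from $\x^0$. Then $T^*$ is bounded, and every optimal trajectory satisfies, for $t\in[T^*,T]$,
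\[
|\x_T(t)-\bar\x|\lesssim T^{-\frac1{pr-1}}\ \text{ if }pr>1,\qquad|\x_T(t)-\bar\x|\gtrsim T^{-\frac1{p-1}}\ \text{ if }p>1.
\]
If $p=r=1$, then $\x_T=\bar\x$ on $[T^*,T]$ for all large $T$.
\end{cor}

\subsection{Discussion}

\begin{remark}[Comparison of the rates]
The competitors built in \cite{EG} give $V_\infty\le C(1+1/M)$ under interpolation, and $V(T)\le Ch^{-1}(1/T)+1$ under asymptotic interpolation. So \eqref{eq:V} contains the estimates of that paper, including their dependence on $M$. With bounded controls, states grow at most linearly if $\sigma$ is bounded, and at most exponentially in general. For the cross-entropy, the bound $h^{-1}(1/T)/T$ is therefore at best of order $(\log T)/T$ in (iii)(a) and $(\log\log T)/T$ in (iii)(b).
\end{remark}

\begin{remark}[Interpolation]
Let $d\ge2$. In case (R1), and in the setting of (ii)(d), every configuration of distinct points is reachable (Lemma \ref{lem:control}). Approximate interpolation for \eqref{eq:ce} is then automatic. So is interpolation for $\ell^p$ losses, if $m<d$ or the labels are distinct. For instance, a two-layer ReLU or $\tanh$ block with $P$ surjective and $m<d$ has least squares risk $E_T\asymp T^{-2}$ on \emph{every} dataset with distinct inputs and $\E(\x^0)>0$.
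\end{remark}

\begin{remark}[Near-minimizers]\label{rem:near}
Any admissible control with $\J_T(u)\le V(T)+\varepsilon$ satisfies
\[
E_{2T}-\frac\varepsilon T\le\min_{t\in[0,T]}\E(\x(t))\le E_{T/2}+\frac{2\varepsilon}T.
\]
To see this, take $T'=2T$ and $T'=T/2$ in \eqref{eq:super} below, and use \eqref{eq:V}. Our rates thus describe all sufficiently good controls. This matters in view of the next result.
\end{remark}

\begin{proposition}[Nonexistence]\label{prop:none}
Consider \eqref{eq:out} with $\sigma(s)=s^+$, $d=m=M=1$, $P=\mathrm{Id}$ and least squares. Take the inputs $-5,5$ with labels $-4,6$. The data are interpolated, but $\J_T$ has no minimizer for $T>4/3$.
\end{proposition}

\subsection{Related work}
The closest work is \cite{EG}. The problem, the stopping time and the idea of accelerating an unsaturated control come from there, and Lemma \ref{lem:time} is an arclength version of that idea. Exponential turnpikes for quadratic penalties are proved in \cite{EGPZ1,EGPZ2} and surveyed in \cite{GZ}. A dissipativity approach to cross-entropy training is developed in \cite{PF}. Jha and George \cite{JG} study sparsity and exponential turnpikes with an $\ell^1$ penalty for semiautonomous systems with a drift, which fall outside Assumption \ref{as:f}.

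Nonsmooth tracking terms are known to produce exact turnpikes in other settings \cite{GSZ,Gu}. B\'arcena-Petisco \cite{BP} proves that a terminal risk vanishes for long horizons, assuming that errors can be removed at a proportional cost. Our case $p=1$ rests on the same comparison.

Several of our tools are classical. Identity \eqref{eq:law} is a transversality condition, derived here without minimizers or smooth dynamics. The barrier $T^{-2}$ is analogous to saturation in Tikhonov regularization \cite{EHN}. Part (ii)(c) combines Ekeland's principle \cite{Ek} with the link between calmness and exact penalization \cite{Bu}. The ridge function argument in Lemma \ref{lem:ridge} is standard \cite{Pi}. Ensemble controllability statements like Lemma \ref{lem:control} appear in \cite{CLT,TG,RZ,CLLS} and \cite[Section 5]{EGPZ1}; we prove the versions we need. The example in Theorem \ref{thm:slow} is inspired by abnormal minimizers in sub-Riemannian geometry \cite{Mo}.

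\section{Proofs}\label{sec:proofs}

Section \ref{sec:prelim} establishes \eqref{eq:V}--\eqref{eq:law} and two controllability lemmas. The rates are proved in Section \ref{sec:rates}, and the two examples follow. We write $\|u\|_{L^1}:=\int\|u(t)\|_1\diff t$. By Gr\"onwall's inequality, two solutions $\x,\tilde\x$ driven by the same admissible control satisfy, for any two times $s,t$,
\begin{equation}\label{eq:gron}
\begin{aligned}
1+|\x(t)|&\le\exp(\Lambda\|u\|_{L^1})\,(1+|\x(s)|),\\
|\x(t)-\tilde\x(t)|&\le\exp(\Lambda\|u\|_{L^1})\,|\x(s)-\tilde\x(s)|.
\end{aligned}
\end{equation}

\subsection{Preliminary results}\label{sec:prelim}

\begin{proposition}\label{prop:basic}
The map $T\mapsto E_T$ is nonincreasing, and \eqref{eq:V} and \eqref{eq:sparse} hold. For every optimal stop there are a minimizing sequence $u_k$, with trajectories $\x^k$, and times $S_k\to T^*$, such that $u_k=0$ on $(S_k,T)$ and
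\begin{equation}\label{eq:seq}
\xi_k:=\x^k(S_k)\to\x^*,\qquad\E(\xi_k)=\min_{[0,T]}\E(\x^k),\qquad\int_0^{S_k}\big(M-\|u_k\|_1\big)\diff t\to0.
\end{equation}
\end{proposition}

For an admissible control $u$ on $[0,T]$, let $\underline E(u)$ be the minimum of $\E(\x(t))$ over $[0,T]$, and let $t^*$ be the first time at which it is attained. The proposition rests on the following identity.

\begin{lemma}\label{lem:time}
Let $u$ be admissible and $S:=\frac1M\int_0^{t^*}\|u\|_1\diff t$. There is an admissible $\bar u$, vanishing on $(S,T)$, whose trajectory has the same range as $\x|_{[0,t^*]}$ and equals $\x(t^*)$ at time $S$, such that
\begin{equation}\label{eq:gain}
\begin{aligned}
\J_T(u)-\J_T(\bar u)={}&\int_0^{t^*}\Big(1-\frac{\|u\|_1}M\Big)\big(\E(\x)-\underline E(u)\big)\diff t\\
&+\int_{t^*}^T\big(\|u\|_1+\E(\x)-\underline E(u)\big)\diff t+\int_0^S\big(M-\|\bar u\|_1\big)\diff t.
\end{aligned}
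\end{equation}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:basic}]
\textit{Step 1.} The three integrands in \eqref{eq:gain} are nonnegative, so for a minimizer they vanish a.e. Since $\E(\x)>\underline E(u)$ on $[0,t^*)$, we get $\|u\|_1=M$ before $t^*$ and $u=0$ after. Hence $t^*=T^*$, and \eqref{eq:sparse} follows.

\textit{Step 2.} Along a minimizing sequence defining $(T^*,\x^*)$, the three integrals tend to zero. In particular $\int_{t^*}^T\|u\|_1\diff t\to0$, so $S\to T^*$ and $\x(t^*)\to\x^*$. The controls $\bar u$ then form a minimizing sequence satisfying \eqref{eq:seq}. Passing to the limit in $\J_T(u_k)\ge\|u_k\|_{L^1}+T\E(\xi_k)$ gives the inequality in \eqref{eq:V}.

\textit{Step 3.} For every admissible $u$ on $[0,T]$ and every $T'>0$,
\begin{equation}\label{eq:super}
V(T')\le\J_T(u)+(T'-T)\,\underline E(u).
\end{equation}
Indeed, if $T'\le T$, restrict $u$ to $[0,T']$. If $T'>T$, use $u$ on $[0,t^*]$ and zero afterwards. Applying \eqref{eq:super} to the sequence of Step 2 gives $V(T')\le V(T)+(T'-T)E_T$. Exchanging the roles of $T$ and $T'$, we obtain
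\[
(T'-T)E_{T'}\le V(T')-V(T)\le(T'-T)E_T\qquad\text{for }0<T<T'.
\]
So $E_T$ is nonincreasing, and Riemann sums give $V(T')-V(T)=\int_T^{T'}E_t\diff t$. Finally, $0\le V(T)\le T\E(\x^0)\to0$ as $T\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:time}]
Choose a Borel representative of $u$ with values in $U$. Put $s(t):=\frac1M\int_0^t\|u\|_1$ for $t\in[0,t^*]$, and $\tau(r):=\min s^{-1}(\{r\})$ for $r\in[0,S]$. Since $s$ is Lipschitz and nondecreasing,
\begin{equation}\label{eq:cov}
\int_0^{s(t)}g(r)\diff r=\int_0^tg(s(t'))\,\dot s(t')\diff t'
\end{equation}
for every bounded Borel function $g$. The state is constant on any interval where $s$ is constant, so $\bar\x:=\x\circ\tau$ satisfies $\bar\x\circ s=\x$. Define
\[
\bar u(r):=\Big(\frac{M}{\|u\|_1}u',\,u''\Big)(\tau(r))\qquad\text{if }r\le S\text{ and }u(\tau(r))\ne0,
\]
and $\bar u(r):=0$ otherwise. As $M/\|u\|_1\ge1$, we have $\|\bar u\|_1\le M$.

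We have $\tau(s(t))=t$ whenever $\dot s(t)>0$. Assumption \ref{as:f} therefore gives
\[
\f\big(\bar\x(s(t)),\bar u(s(t))\big)\,\dot s(t)=\f(\x(t),u(t))\qquad\text{for a.e. }t\in(0,t^*),
\]
both sides being zero where $u(t)=0$. By \eqref{eq:cov}, $\bar\x$ is the trajectory of $\bar u$ on $[0,S]$, and $\bar\x(S)=\x(t^*)$. Using \eqref{eq:cov} once more,
\[
\J_T(\bar u)=T\underline E(u)+\int_0^{t^*}\frac{\|u\|_1}M\big(\E(\x)-\underline E(u)\big)\diff t+\int_0^S\|\bar u\|_1\diff t.
\]
Subtracting this from $\J_T(u)$ and using $\int_0^{t^*}\|u\|_1\diff t=MS$ gives \eqref{eq:gain}.
\end{proof}

We next record what optimality implies at the stopping time.

\begin{lemma}\label{lem:stop}
Let $(T^*,\x^*)$ be an optimal stop. Let $v_1,\dots,v_q\in U$, $s_1,\dots,s_q\ge0$, and $g:=\sum_js_j\f(\x^*,v_j)$. Then
\begin{equation}\label{eq:var}
(T-T^*)\limsup_{\eta\downarrow0}\frac{\E(\x^*)-\E(\x^*+\eta g)}\eta\le\sum_js_j\|v_j\|_1.
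\end{equation}
If the loss is $C^1$, then \eqref{eq:law} holds and $E_T>0$.
\end{lemma}

\begin{proof}
Take the sequence of Proposition \ref{prop:basic}. In this proof $T$ is fixed, and constants may depend on $T$ but not on $k$ or $\eta$.

\textit{Step 1: continuing.} We may assume $T^*<T$. For small $\eta$ and large $k$, modify $u_k$ after $S_k$ by applying each $v_j$ in turn for a time $\eta s_j$, and then zero. During this phase of length $O(\eta)$ the state stays within $O(\eta)$ of $\xi_k$. It ends at $\xi_k+\eta g_k+O(\eta^2)$, where $g_k:=\sum_js_j\f(\xi_k,v_j)$. Hence
\[
V(T)\le\J_T(u_k)+\eta\sum_js_j\|v_j\|_1+(T-S_k)\big(\E(\xi_k+\eta g_k)-\E(\xi_k)\big)+C\eta^2.
\]
Letting $k\to\infty$, dividing by $\eta$ and letting $\eta\to0$ gives \eqref{eq:var}. For a $C^1$ loss, the case $q=1$ gives $(T-T^*)H(\x^*)\le1$.

\textit{Step 2: stopping earlier.} Let the loss be $C^1$ and $0<\eta<T^*$. Switch $u_k$ off at time $S_k-\eta$. By \eqref{eq:seq}, the control cost decreases by $M\eta-o(1)$ as $k\to\infty$. At each later time, the risk increases by at most
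\[
\E(\x^k(S_k-\eta))-\E(\xi_k)=-\int_{S_k-\eta}^{S_k}\nabla\E(\x^k)\cdot\f(\x^k,u_k)\diff t\le M\eta\max_{|\x-\xi_k|\le C\eta}H(\x).
\]
The function $H$ is continuous, being the supremum of a locally equicontinuous and locally bounded family. Since $u_k$ is minimizing, we get
\[
1\le(T-T^*+\eta)\max_{|\x-\x^*|\le C\eta}H(\x).
\]
Letting $\eta\to0$ completes the proof of \eqref{eq:law}.

Finally, if $T^*=0$, then $\x^*=\x^0$ and $E_T>0$. If $T^*>0$, then $\nabla\E(\x^*)\ne0$ by \eqref{eq:law}, so $\x^*$ is not a zero of the nonnegative function $\E$.
\end{proof}

Let $\mathcal Q\subset\R^{dn}$ be the open set of configurations of $n$ distinct points. Let $\mathcal R$ be the set of ridge functions $\varphi(x)=\sigma(a\cdot x+\beta)$ with $\|a\|_1+|\beta|\le M/2$. We write $e_j$ for the coordinate vectors.

\begin{lemma}\label{lem:ridge}
Assume \textup{(R1)} or \textup{(R2)}.
\begin{enumerate}
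\item[(a)] For $\x\in\mathcal Q$, the vectors $(\varphi(\x_i))_{i\in[n]}$ with $\varphi\in\mathcal R$ span $\R^n$.
\item[(b)] For $\varphi\in\mathcal R$ and $\zeta\in\R^m$, there are finitely many $v_j\in U$ and $s_j\ge0$ such that $\sum_js_jAf(x,v_j)=\varphi(x)\zeta$ for all $x\in\R^d$, and $\sum_js_j\le C|\zeta|$ with $C=C(A,M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $\sum_ic_i\varphi(\x_i)=0$ for all $\varphi\in\mathcal R$. Choose $a$ such that the numbers $t_i:=a\cdot\x_i$ are distinct, $\|a\|_1<M/4$ and $|t_i|<M/4$.

Let $\sigma$ be a rectifier. The function $\beta\mapsto\sum_ic_i\sigma(t_i+\beta)$ vanishes for $|\beta|<M/4$, and its derivative jumps by $(1-\kappa)c_i$ at $-t_i$. So $c=0$.

Let $\sigma$ be analytic. Being Lipschitz and not affine, it is not a polynomial. Hence some $|\beta|<M/4$ satisfies $\sigma^{(l)}(\beta)\ne0$ for $0\le l<n$. Differentiating $\sum_ic_i\sigma(\lambda t_i+\beta)=0$ at $\lambda=0$ gives $\sum_ic_it_i^l=0$ for $0\le l<n$. This Vandermonde system forces $c=0$.

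(b) In case (R1), one hidden unit realizes each field $\pm\frac M2\varphi\,e_j$ with a control in $U$. In case (R2), one row of $(w,b)$ realizes $\varphi\,e_j$. The vectors $\pm Ae_j$ in the first case, and $Ae_j$ in the second, generate $\R^m$ as a convex cone. Fix a representation of each signed coordinate vector of $\R^m$ in this cone, and expand $\zeta$.
\end{proof}

We say that the system is \emph{controllable of order $r$ at $\xi$} if every $\xi'$ near $\xi$ is reached from $\xi$ by an admissible control in time at most $C|\xi'-\xi|^{1/r}$. We use the following consequence of the ball-box theorem \cite[Chapter 2]{Mo}: a driftless control-affine system with smooth fields is controllable of order $r$ at any point where the brackets of length at most $r$ span the state space. The fields themselves count as brackets of length one.

\begin{lemma}\label{lem:control}
\begin{enumerate}
\item[(a)] The system is controllable of order $1$ at $\x^0$ in case \textup{(R3)}, and at every point of $\mathcal Q$ in case \textup{(R1)}.
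\item[(b)] For \eqref{eq:in} with $\sigma=\tanh$, the system is controllable of some finite order at every point of $\mathcal Q$.
\item[(c)] If $d\ge2$, then in case \textup{(R1)} and in the setting of \textup{(b)}, every point of $\mathcal Q$ is reachable from $\x^0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At the point $\xi$ in question, there are $dn$ fields $g_j$ with linearly independent values, such that both $g_j$ and $-g_j$ have the form $\f(\cdot,v)$ with $v\in U$. In case (R3) this holds because $u\mapsto\f(\x^0,u)$ is linear and onto. In case (R1) it follows from Lemma \ref{lem:ridge}(a), using the fields $\pm\frac M2\varphi\,e_j$.

Let $G$ be the matrix with columns $g_j(\xi)$. Following the fields $g_j$ in turn, for signed times $s_j$, defines a continuous map $\Psi(s)=\xi+Gs+O(|s|^2)$. For $\xi'$ near $\xi$, the map
\[
s\mapsto s-G^{-1}(\Psi(s)-\xi')=G^{-1}(\xi'-\xi)+O(|s|^2)
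\]
sends the closed ball with center $0$ and radius $2|G^{-1}(\xi'-\xi)|$ into itself. Brouwer's theorem gives a point $s$ of that ball with $\Psi(s)=\xi'$.

(b) Brackets of stacked fields are computed sample by sample. It thus suffices to show that the Lie algebra $\mathfrak g$ generated on $\R^d$ by the fields $\partial_k$ and $\tanh(x_j)\partial_k$ takes arbitrary values at $n$ given distinct points.

The $l$-th derivative of $\tanh$ is a polynomial of degree exactly $l+1$ in $\tanh$. Bracketing repeatedly with $\partial_j$ therefore shows that $\mathfrak g$ contains $q(\tanh x_j)\partial_k$ for all polynomials $q$ and all $j,k$. By Hermite interpolation, such a field can match $x_j^l\partial_k$ to any finite order at the $n$ points.

Now $[x_j\partial_k,F\partial_k]=x_j(\partial_kF)\partial_k$ for $j\ne k$. Starting from powers of $x_k$, this shows that the fields $x_j^l\partial_k$ generate all polynomial vector fields, and these take arbitrary values at the $n$ points. The value of an iterated bracket depends only on finite jets of its entries, so the same is true of $\mathfrak g$.

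(c) Both families of fields are symmetric, so reachability is an equivalence relation on $\mathcal Q$. Its classes are open by (a) and (b), and $\mathcal Q$ is connected when $d\ge2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:rates}

\begin{proof}
The assertions preceding (i) are in Proposition \ref{prop:basic} and Lemma \ref{lem:stop}.

\smallskip
\textbf{Proof of (i).} By \eqref{eq:V}, $MT^*\le V_\infty=\int_0^\infty E_t\diff t$. By monotonicity, $TE_T\le2\int_{T/2}^TE_t\diff t\to0$.

\smallskip
\textbf{Proof of (ii).} By (i) and \eqref{eq:gron}, $T^*$ and $\x^*$ are bounded independently of $T$. For large $k$, so are the times $S_k$ and the trajectories $\x^k$ of Proposition \ref{prop:basic}. For large $T$ we have $E_T<\E(\x^0)$, hence $T^*>0$.

\textit{Step 1: the lower bound.} If $p>1$, then $\E$ is $C^1$ and $|\nabla\E|\le C\E^{1-1/p}$. Thus $H(\x^*)\le CE_T^{1-1/p}$, and \eqref{eq:law} gives $1\le CTE_T^{1-1/p}$. This proves (a).

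The upper bounds will all follow from an inequality of the form
\begin{equation}\label{eq:key}
(T-T^*)E_T\le CE_T^{1/(pr)}\qquad\text{for large }T.
\end{equation}
Since $T^*$ is bounded, \eqref{eq:key} gives $E_T\lesssim T^{-pr/(pr-1)}$ if $pr>1$, and $E_T=0$ for large $T$ if $p=r=1$.

\textit{Step 2: correction at the end.} Assume (R1) or (R2). All samples solve the same equation \eqref{eq:node}, so Gr\"onwall's inequality, run backwards in time, gives $|\x^*_i-\x^*_j|\ge c|x^{(i)}-x^{(j)}|$. Hence $\x^*$ lies in a compact set $\mathcal K\subset\mathcal Q$ independent of $T$.

By Lemma \ref{lem:ridge}(a), each point of $\mathcal K$ has a neighborhood on which some matrix $(\varphi_l(\x_i))_{i,l\in[n]}$, with $\varphi_l\in\mathcal R$, has a bounded inverse. Finitely many of these neighborhoods cover $\mathcal K$. We can therefore find $\varphi_l\in\mathcal R$ and $\zeta_l\in\R^m$ with
\[
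\sum_{l=1}^n\varphi_l(\x_i^*)\zeta_l=y^{(i)}-P\x_i^*\quad\text{for }i\in[n],\qquad\sum_{l=1}^n|\zeta_l|\le CE_T^{1/p}.
\]
Lemma \ref{lem:ridge}(b) now gives a vector $g$ as in Lemma \ref{lem:stop}, with $Ag_i=y^{(i)}-P\x_i^*$ and $\sum_js_j\le CE_T^{1/p}$. Then $\E(\x^*+\eta g)=(1-\eta)^pE_T$ for $\eta\in[0,1]$, and \eqref{eq:var} gives \eqref{eq:key} with $r=1$.

\textit{Step 3: correction at the start.} Set
\[
I_k:=\int_0^{S_k}\big(\E(\x^k)+\|u_k\|_1\big)\diff t.
\]
Since $I_k+(T-S_k)\E(\xi_k)\to V(T)\le V_\infty$, inequality \eqref{eq:key} follows once we show that
\begin{equation}\label{eq:goal}
V_\infty\le I_k+C\E(\xi_k)^{1/(pr)}\qquad\text{for large }k.
\end{equation}

Suppose that $P$ is surjective and that the system is controllable of order $r$ at $\x^0$. Write $\varepsilon:=\E(\xi_k)^{1/p}$, which is small when $T$ and then $k$ are large. By surjectivity, $\E$ has a zero $\hat\xi$ with $|\hat\xi-\xi_k|\le C\varepsilon$. Let $\hat\x$ solve the equation on $[0,S_k]$ with control $u_k$ and final value $\hat\x(S_k)=\hat\xi$. By \eqref{eq:gron}, $|\hat\x-\x^k|\le C\varepsilon$ on $[0,S_k]$.

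Steer $\x^0$ to $\hat\x(0)$ in time at most $C\varepsilon^{1/r}$, then follow $\hat\x$, and then stay at $\hat\xi$. On any horizon this costs at most $C\varepsilon^{1/r}+I_k+C\varepsilon$, which proves \eqref{eq:goal}. With Lemma \ref{lem:control}(a), this settles case (R3) and completes (b). With Lemma \ref{lem:control}(b), where we may take $r\ge2$, it proves (d) with $\delta=1/(pr-1)$.

\textit{Step 4: a dense set of labels.} Write $W(\mathbf y)$ for $V_\infty$ as a function of the labels. For fixed $T$, all admissible trajectories lie in one bounded set, so $V(T)$ depends continuously on $\mathbf y$. Hence $W:\R^{mn}\to[0,\infty]$ is lower semicontinuous.

Let $W(\mathbf y^0)<\infty$, $\mathbf y^0\ne P\x^0$ and $K>0$. The function $\mathbf z\mapsto W(\mathbf z)+K|\mathbf z-\mathbf y^0|$ has a minimizer $\mathbf y$. It satisfies $W(\mathbf y)<\infty$, $|\mathbf y-\mathbf y^0|\le W(\mathbf y^0)/K$, and
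\begin{equation}\label{eq:calm}
W(\mathbf y)\le W(\mathbf z)+K|\mathbf z-\mathbf y|\qquad\text{for all }\mathbf z.
\end{equation}
For large $K$, the vector $\mathbf y$ is as close to $\mathbf y^0$ as we wish, and $\mathbf y\ne P\x^0$.

Consider the problem with labels $\mathbf y$. The control $u_k$ interpolates the labels $\mathbf z_k:=P\xi_k$ at time $S_k$. Replacing $\mathbf y$ by $\mathbf z_k$ changes the running cost on $[0,S_k]$ by at most $C|\mathbf z_k-\mathbf y|$. Thus $W(\mathbf z_k)\le I_k+C|\mathbf z_k-\mathbf y|$. Since $|\mathbf z_k-\mathbf y|\le C\E(\xi_k)^{1/p}$, inequality \eqref{eq:calm} yields \eqref{eq:goal} with $r=1$. This proves (c).

\smallskip
\textbf{Proof of (iii).} Since $V(T)=o(T)$, \eqref{eq:V} gives $E_T\to0$ and $T^*=o(T)$. Take $T$ so large that $nE_T\le1/2$ and $0<T^*\le T/2$.

\textit{Step 1: margins.} Fix $i$, and write $z:=P\x_i^*$ and $y:=y^{(i)}$. Then $\loss(z,y)\le nE_T$. For $j\ne y$, this gives $\exp(z_j-z_y)\le\exp(nE_T)-1\le2nE_T$, that is,
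\begin{equation}\label{eq:margin}
z_y-z_j\ge\gamma_T:=\log\frac1{2nE_T}\ge0.
\end{equation}

\textit{Step 2: upper bounds.} Define $G:\R^d\to\R^m$ by
\[
G_j(x):=\sum_{l=1}^m\sigma\Big(\lambda\big((Px)_j-(Px)_l\big)\Big),
\]
where $\lambda>0$ is fixed so small that every summand belongs to $\mathcal R$. Lemma \ref{lem:ridge}(b) gives a vector $g$ as in Lemma \ref{lem:stop}, with $Ag_i=G(\x_i^*)$ and $\sum_js_j\le C$.

Let $j\ne y$, and compare $G_y(\x_i^*)$ with $G_j(\x_i^*)$ term by term. Every difference is nonnegative, because $\sigma$ is nondecreasing. Keeping only $l=j$ and $l=y$, we get
\[
G_y(\x_i^*)-G_j(\x_i^*)\ge\Gamma(\gamma_T),\qquad\Gamma(s):=\sigma(\lambda s)-\sigma(-\lambda s).
\]
Let $\pi_j:=\exp(z_j)/\sum_l\exp(z_l)$. Then $\nabla_z\loss(z,y)=\pi-e_y$, and $1-\pi_y=1-\exp(-\loss(z,y))\ge\frac12\loss(z,y)$. Hence
\[
-\nabla_z\loss(z,y)\cdot G(\x_i^*)=\sum_{j\ne y}\pi_j\big(G_y(\x_i^*)-G_j(\x_i^*)\big)\ge\tfrac12\Gamma(\gamma_T)\,\loss(z,y).
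\]
Averaging over $i$ and applying \eqref{eq:var}, we obtain
\[
\Gamma(\gamma_T)\,E_T\le C/T.
\]
The function $\Gamma$ is nondecreasing and eventually positive, and $\gamma_T\to\infty$. So $E_T\lesssim1/T$, and in turn $\gamma_T\ge\log T-C$. For a rectifier we have $\Gamma(s)\ge\lambda s$ for $s\ge0$, so $E_T\lesssim1/(T\log T)$. Integrating in \eqref{eq:V} gives $MT^*\le V(T)\lesssim\log T$ in case (a), and $MT^*\le V(T)\lesssim\log\log T$ in case (b).

\textit{Step 3: lower bounds.} From \eqref{eq:margin} and $\gamma_T\ge\log T-C$ we get $|\x^*|\gtrsim\log T$. By \eqref{eq:gron}, $1+|\x^*|\le C\exp(\Lambda MT^*)$. Hence $V(T)\ge MT^*\gtrsim\log\log T$, which completes (b).

If $\sigma$ is bounded, then $|\f(\x,u)|\le C\|u\|_1$. So $|\x^*|\le|\x^0|+CT^*$, and $T^*\gtrsim\log T$. Moreover $\|\pi-e_y\|_1=2(1-\pi_y)\le2\,\loss(z,y)$, so $H(\x^*)\le CE_T$. Identity \eqref{eq:law} gives $E_T\gtrsim1/T$, which completes (a).
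\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Take $n=1$ and $P=\mathrm{Id}$. Reachability gives $V_\infty<\infty$, and the ball-box theorem gives controllability of order $r$ at $\x^0$. The claims follow from \eqref{eq:sparse}, part (i), and Steps 1 and 3 of the proof of (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:slow}}

\begin{proof}
\textit{Step 1: the example.} Let $\theta\in(0,1/42]$ be an absolute constant, to be fixed in Step 4. For $k\ge1$ put $\varepsilon_k:=\theta^k$. Choose $1\le T_k\uparrow\infty$ with $\int_{T_k}^\infty\varrho\le\varepsilon_k/k$, and put $\eta_k:=T_k^{-1/2}$. Define
\[
\psi_k(s):=6\big(\varepsilon_k-|s-2\varepsilon_k|\big)^+,\qquad\psi:=\sum_k\psi_k,\qquad\omega:=\sum_k\eta_k\psi_k.
\]
The supports $[\varepsilon_k,3\varepsilon_k]$ are disjoint. So $\psi$ and $\omega$ are $6$-Lipschitz, and $0\le\omega\le\psi\le1/7$. Let $\sigma:\R\to[0,2]$ be a Lipschitz function such that, for $|s|\le4$,
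\[
\sigma(s)=0,\qquad\sigma(10+s)=1+\psi(s),\qquad\sigma(20+s)=1+\psi(s)+\omega(s).
\]
Let $P$ be the first coordinate. Take the inputs $(0,10)$ and $(0,20)$, both with label $1$.

Write $\x_i=(z_i,10i+s_i)$. If $\|u\|_{L^1}\le2$, then $|z_i|,|s_i|\le4$, and the system reads
\[
\dot z_i=w_{12}\sigma_i+b_1,\qquad\dot s_i=w_{22}\sigma_i+b_2,\qquad z_i(0)=s_i(0)=0,
\]
where $\sigma_1:=1+\psi(s_1)$ and $\sigma_2:=1+\psi(s_2)+\omega(s_2)$. The risk is $\E=\frac12\sum_i(1-z_i)^2$. Using $b_1=1$ for a unit of time interpolates the data, so $V_\infty\le1+\int_0^1(1-t)^2\diff t=4/3$.

\textit{Step 2: shortcuts.} Use $b_2=1$ for a time $2\varepsilon_k$, then $w_{12}=1$ until $z_1=1$, and then stop. The first phase costs $4\varepsilon_k$. In the second, $\dot z_1=1+6\varepsilon_k$. At all times $0\le z_2-z_1\le6\eta_k\varepsilon_k$, so $\E\le(1-z_1)^2+18\eta_k^2\varepsilon_k^2$. Since $\varepsilon_k\le1/42$,
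\begin{equation}\label{eq:short}
V(T_k)\le4\varepsilon_k+\frac{4/3}{1+6\varepsilon_k}+18\varepsilon_k^2\le\frac43-2\varepsilon_k.
\end{equation}

\textit{Step 3: a lower bound for $V_\infty$.} The system is linear in $u$. On a bounded interval, weak-$*$ convergence of admissible controls therefore implies uniform convergence of trajectories, and the cost is lower semicontinuous. So minimizers $u_T$ exist. By Theorem \ref{thm:main} they vanish after time $4/3$, and $E_T\to0$. A weak-$*$ limit point as $T\to\infty$ is an admissible control $u$ on $[0,4/3]$ with
\[
z_1(4/3)=z_2(4/3)=1,\qquad\J_{4/3}(u)\le V_\infty.
\]
All integrals in Steps 3 and 4 are over $[0,4/3]$ unless indicated. Set
\[
\nu:=w_{12}^++b_1^+\le1,\qquad D:=\int\big(\|u\|_1-\nu\big)\ge\int\big(w_{12}^-+|w_{22}|+|b_2|\big),
\]
and $\chi:=\psi(s_1)+\psi(s_2)+\omega(s_2)$. The mean $\bar z:=(z_1+z_2)/2$ satisfies $\dot{\bar z}\le\nu+\frac12w_{12}^+\chi$ and $(1-\bar z)^2\le\E$.

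Let $F(z):=\int_0^z(1+(1-r)^2)\diff r$ on $[0,1]$, extended continuously by constants. Its slope at $\bar z$ lies between $0$ and $\min\{2,1+\E\}$. Thus, a.e.,
\[
\frac{\mathrm d}{\mathrm dt}F(\bar z)\le(1+\E)\nu+w_{12}^+\chi\le\nu+\E+w_{12}^+\chi.
\]
Integrating, we find
\begin{equation}\label{eq:calib}
\frac43\le V_\infty-D+\int w_{12}^+\chi.
\end{equation}

\textit{Step 4: an interpolating control gains nothing from the shortcuts.} We claim that $\int w_{12}^+\chi\le D$. In this step, $C$ denotes absolute constants.

If $s_1,s_2\le0$ throughout, then $\chi=0$. Otherwise, let $k$ be the smallest index with $\varepsilon_k<\max_{i,t}s_i(t)$. Since $|s_i|\le2D$, we have $\varepsilon_k\le2D$. The functions $\psi_l$ with $l<k$ vanish along the trajectory, so
\[
\omega(s_2)\le6\eta_k\varepsilon_k,\qquad\psi(s_2)\le\psi_k(s_2)+6\varepsilon_{k+1}.
\]
Put $\Delta:=s_2-s_1$. Then $\dot\Delta=w_{22}(\sigma_2-\sigma_1)$ and $|\sigma_2-\sigma_1-\omega(s_2)|\le6|\Delta|$. As $\int|w_{22}|\le D\le4/3$, Gr\"onwall's inequality gives
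\[
\sup|\Delta|\le C\eta_k\varepsilon_kD.
\]
Since $z_1=z_2$ at both ends, $\int w_{12}(\sigma_2-\sigma_1)=0$. Hence
\[
\eta_k\int w_{12}^+\psi_k(s_2)\le\int w_{12}^+\omega(s_2)\le\int w_{12}^-\omega(s_2)+8\sup|\Delta|\le C\eta_k\varepsilon_kD.
\]
The factor $\eta_k$ cancels. Using $\chi\le3\psi(s_2)+6|\Delta|$, $\varepsilon_k\le\theta$ and $\varepsilon_{k+1}=\theta\varepsilon_k\le2\theta D$, we get
\[
\int w_{12}^+\chi\le C(\varepsilon_kD+\varepsilon_{k+1})\le3C\theta D.
\]
Fixing $\theta\le1/(3C)$ proves the claim. By \eqref{eq:calib}, $V_\infty=4/3$.

\textit{Step 5: conclusion.} By \eqref{eq:V} and \eqref{eq:short},
\[
\int_{T_k}^\infty E_T\diff T=V_\infty-V(T_k)\ge2\varepsilon_k\ge2k\int_{T_k}^\infty\varrho(T)\diff T.
\]
So for every $k$ there is $T\ge T_k$ with $E_T\ge2k\varrho(T)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:none}}

\begin{proof}
The control $(w,b)=(0,1)$ on $[0,1]$ interpolates the data, so $V_\infty\le4/3$. Suppose that $u$ minimizes $\J_T$ for some $T>4/3$.

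\textit{Step 1.} Both states are nondecreasing. Put
\[
a_1:=\log\frac5{\max\{-\x_1,4\}}\in\big[0,\log\tfrac54\big],\qquad a_2:=\log\frac{\min\{\x_2,6\}}5\in\big[0,\log\tfrac65\big].
\]
Then, a.e.,
\begin{equation}\label{eq:a}
0\le\dot a_1\le w^-+|b|/4,\qquad0\le\dot a_2\le w^++|b|/4.
\end{equation}
So $s:=a_1+a_2$ satisfies $0\le\dot s\le\|u\|_1-|b|/2$. Moreover $\E(\x)\ge F_1(a_1)+F_2(a_2)$, where
\[
F_1(a):=\tfrac12\big(5\exp(-a)-4\big)^2,\qquad F_2(a):=\tfrac12\big(5\exp(a)-6\big)^2,
\]
with equality as long as $\x_1\le-4$ and $\x_2\le6$.

On the two intervals above, $F_i''>0$ and $F_i'$ increases from $-5$ to $0$. Hence, for each $r\in[0,\log\frac32]$, the sum $F_1(a_1)+F_2(a_2)$ has a unique minimizer $(\bar a_1(r),\bar a_2(r))$ subject to $a_1+a_2=r$, characterized by $F_1'=F_2'$. By the inverse function theorem, the $\bar a_i$ are $C^1$ with $\bar a_i'>0$. Call the minimum value $F(r)$. Then
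\begin{equation}\label{eq:relax}
\J_T(u)\ge s(T)+\int_0^TF(s(t))\diff t,
\end{equation}
and equality forces $b=0$ a.e. and $a_i=\bar a_i(s)$ on $[0,T]$.

\textit{Step 2.} The right side of \eqref{eq:relax} is a limit of admissible costs. To see this, partition $[0,s(T)]$ into small intervals $[r_l,r_{l+1}]$, and take $b=0$. While $s(t)$ crosses the initial part of $[r_l,r_{l+1}]$ of length $\bar a_1(r_{l+1})-\bar a_1(r_l)$, use $w=-\dot s$. On the remaining part use $w=\dot s$. The first choice moves only $\x_1$, and the second only $\x_2$.

This control is admissible and has $L^1$ norm $s(T)$. Its coordinates $a_i$ are monotone and equal $\bar a_i(r_l)$ when $s(t)=r_l$. They therefore converge uniformly to $\bar a_i(s)$ as the mesh tends to zero.

\textit{Step 3.} Since $u$ is optimal, equality holds in \eqref{eq:relax}. With $b=0$, \eqref{eq:a} gives $0=\dot a_1\dot a_2=\bar a_1'(s)\bar a_2'(s)\dot s^2$ a.e. So $s\equiv0$, and $\J_T(u)=TF(0)=T>4/3$. This contradicts $V_\infty\le4/3$.
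\end{proof}

\section{Concluding remarks}\label{sec:end}

\subsection{Epilogue}
An $\ell^1$-penalized network stops when one more unit of control would save exactly one unit of accumulated risk. For a smooth loss, this balance leaves a positive residual. For least squares with interpolable data, the resulting risk lies between $c/T^2$ and an integrable function of $T$, and neither end of this range can be improved in general. The rate $T^{-2}$ is attained in cases (R1)--(R3), and on a dense set of labels for every architecture.

\subsection{Outlook}
Three questions are not settled here.
\begin{enumerate}
\item[\textbf{1.}] For \eqref{eq:in} with $\tanh$ or ReLU and $n>d+1$, we do not know whether \eqref{eq:sharp} holds for almost every interpolable label vector. It would suffice to prove \eqref{eq:calm} almost everywhere, with $K$ depending on $\mathbf y$. This resembles the minimizing Sard problem in sub-Riemannian geometry. The unrestricted Sard conjecture was recently disproved for smooth distributions \cite{LRT}.
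\item[\textbf{2.}] In Theorem \ref{thm:main}(iii)(b), the matching lower bound on the risk is proved only in integrated form. A pointwise bound $E_T\gtrsim1/(T\log T)$ is open, as are sharp cross-entropy upper bounds for \eqref{eq:in}.
\item[\textbf{3.}] Lemma \ref{lem:time} relies on a continuous change of time. It remains to determine which of these results persist for residual networks with a fixed step size.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BP} J.~A. B\'arcena-Petisco, Optimal control for neural ODE in a long time horizon and applications to the classification and simultaneous controllability problems. Preprint hal-03299270 (2021).

\bibitem{Bu} J.~V. Burke, Calmness and exact penalization. \emph{SIAM J. Control Optim.} 29 (1991).

\bibitem{Chen} R.~T.~Q. Chen, Y. Rubanova, J. Bettencourt and D. Duvenaud, Neural ordinary differential equations. \emph{Adv. Neural Inf. Process. Syst.} 31 (2018).

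\bibitem{CLLS} J. Cheng, Q. Li, T. Lin and Z. Shen, Interpolation, approximation, and controllability of deep neural networks. \emph{SIAM J. Control Optim.} 63 (2025), 625--649.

\bibitem{CLT} C. Cuchiero, M. Larsson and J. Teichmann, Deep neural networks, generic universal interpolation, and controlled ODEs. \emph{SIAM J. Math. Data Sci.} 2 (2020), 901--919.

\bibitem{E} W. E, A proposal on machine learning via dynamical systems. \emph{Commun. Math. Stat.} 5 (2017).

\bibitem{Ek} I. Ekeland, On the variational principle. \emph{J. Math. Anal. Appl.} 47 (1974).

\bibitem{EHN} H.~W. Engl, M. Hanke and A. Neubauer, \emph{Regularization of Inverse Problems}. Kluwer, 1996.

\bibitem{EG} C. Esteve-Yag\"ue and B. Geshkovski, Sparsity in long-time control of neural ODEs. \emph{Systems Control Lett.} 172 (2023), 105452. Numbering refers to arXiv:2102.13566.

\bibitem{EGPZ1} C. Esteve-Yag\"ue, B. Geshkovski, D. Pighin and E. Zuazua, Large-time asymptotics in deep learning. arXiv:2008.02491.

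\bibitem{EGPZ2} C. Esteve-Yag\"ue, B. Geshkovski, D. Pighin and E. Zuazua, Turnpike in Lipschitz-nonlinear optimal control. \emph{Nonlinearity} 35 (2022).

\bibitem{GZ} B. Geshkovski and E. Zuazua, Turnpike in optimal control of PDEs, ResNets, and beyond. \emph{Acta Numer.} 31 (2022), 135--263.

\bibitem{Gu} M. Gugat, The finite-time turnpike property in machine learning. \emph{Machines} 12 (2024), 705.

\bibitem{GSZ} M. Gugat, M. Schuster and E. Zuazua, The finite-time turnpike phenomenon for optimal control problems: stabilization by non-smooth tracking terms. In \emph{Stabilization of Distributed Parameter Systems: Design Methods and Applications}, Springer, 2021, 17--42.

\bibitem{JG} D.~P. Jha and R.~K. George, Turnpike and sparse optimal control for semiautonomous neural ODEs. arXiv:2606.29343.

\bibitem{LRT} A. Lerario, L. Rizzi and D. Tiberio, A sub-Riemannian endpoint map with no regular values. arXiv:2609.05991.

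\bibitem{Mo} R. Montgomery, \emph{A Tour of Subriemannian Geometries, Their Geodesics and Applications}. Amer. Math. Soc., 2002.

\bibitem{Pi} A. Pinkus, Approximation theory of the MLP model in neural networks. \emph{Acta Numer.} 8 (1999), 143--195.

\bibitem{PF} J. P\"uttschneider and T. Faulwasser, On dissipativity of cross-entropy loss in training ResNets. arXiv:2405.19013.

\bibitem{RZ} D. Ruiz-Balet and E. Zuazua, Neural ODE control for classification, approximation, and transport. \emph{SIAM Rev.} 65 (2023), 735--773.

\bibitem{TG} P. Tabuada and B. Gharesifard, Universal approximation power of deep residual neural networks through the lens of control. \emph{IEEE Trans. Automat. Control} 68 (2023).

\end{thebibliography}

\end{document}
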